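# RIS-Assisted Over-the-Air Aggregation with Imperfect CSI: Optimal Round Complexity and the Value of a Noisy Downlink

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning adds the updates of $m$ users in the channel, and errors in channel state information (CSI) corrupt this sum. We determine the cost of computing the sum exactly through a reconfigurable intelligent surface (RIS) with $N$ elements. Let $\delta_s$ be the CSI error level on the hop shared by all users, $\delta_p$ the level on their private hops, and $\delta=\max\{\delta_s,\delta_p\}$. For errors of fixed coherence length, the optimal number of rounds per coordinate is, up to logarithmic factors,
$$1+\min\{\delta m/\sqrt N,\ \delta^2m,\ N+\delta_p^2m\}.$$
Without a downlink, the third entry of the minimum disappears. The lower bounds hold for all codes and all adaptive RIS configurations. A noisy downlink can therefore reduce the cost by a polynomial factor, while a larger RIS can increase it by a polynomial factor. We also obtain the optimal communication cost of a basic high-accuracy learning problem.

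## I. Introduction

In federated learning (FL) [1], a parameter server (PS) trains a model using sums of updates computed by its users. Collecting the updates separately takes time proportional to the number of users. Over-the-air FL [2] lets the wireless channel perform the addition.

The limits of such computation are best understood when the channels are known. Nazer and Gastpar [3] introduced computation codes. Reference [4] approximates the computation capacity of fading channels with global CSI, and [5] studies degrees of freedom in a network with known channels. Reference [6] bounds the optimization error of arbitrary codes on a single-user Gaussian channel. With imperfect CSI, the estimation error acts as noise that grows with the transmitted signals [7], so extra power does not remove it.

An RIS can strengthen the users' channels. Shi et al. [8] obtain an analog aggregation error of order $1/N$ when the PS knows those channels. Other works design the RIS from statistical [9] or imperfect [10] CSI, and the experiments in [11] include cases where an RIS hurts under imperfect CSI. Mao and Yener [12] combine errors on each RIS hop with a noisy uplink and a noisy downlink. Their convergence bound has nonvanishing CSI terms whose estimates grow with $N$, and they argue that the gain in channel strength outweighs this growth. These analyses concern particular schemes. They leave open how much imperfect CSI must cost, how the downlink affects that cost, and whether more elements always help.

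We answer these questions for exact aggregation, with bounds that match up to logarithmic factors in all four parameters $m,N,\delta_s,\delta_p$. To our knowledge, no earlier converse for this problem covers arbitrary codes.

The main design idea is that errors on the RIS–PS hop multiply the *total field incident on the surface*. With help from the downlink, the users can cancel this field while preserving the information in their sum. The refinement procedure is in the spirit of Schalkwijk and Kailath [13]. The main converse idea is that cancellation requires dependence among the users, and each round creates only a limited amount of it. This accounting goes back to Hekstra and Willems [14]. We quantify it using the I-MMSE relation [15], in the manner of [16] and motivated by the entropy inequalities of [17].

## II. System Model

Fix $\kappa\ge1$ and an integer $\ell\ge1$. Throughout, $N$ is sufficiently large, $2\le m\le N^\kappa$, and the user power satisfies $1\le P\le N^\kappa$. The levels $\delta_s,\delta_p\in[0,1/2]$ may depend on $N$, and $1/0=\infty$. Logarithms are natural and $\Lambda=\log N$.

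We write $a\lesssim b$ if $a\le C\Lambda^Cb$, and $a\asymp b$ if this holds in both directions. All constants depend only on $\kappa$ and $\ell$. A probability is *negligible* if it is at most $e^{-c\Lambda^2}$ for a constant $c>0$.

### A. Federated Learning Model

The objective is $F(w)=\sum_i\alpha_iF_i(w)$ on $\mathbb R^d$, where user $i$ holds $F_i$ and the weights $\alpha_i\ge0$ sum to one. After quantization, adding gradients reduces to adding their binary digits. We therefore study *exact aggregation*: user $i$ holds $s_i\in\{0,1\}^d$, and the PS wants the integer vector $\sum_is_i$.

### B. RIS-Assisted Communication Model

*1) Uplink.* All terminals have one antenna, and the direct links are blocked. Everyone knows an estimate $H\in\mathbb C^{N\times m}$ of the cascaded channels, with columns $h_i$. The true channel in round $t$ is
$$\widetilde H_t=(\mathrm{Id}+\delta_s\operatorname{diag}\Delta_t)H+\delta_pE_t. \tag{1}$$
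The PS chooses $\theta_t\in\mathbb C^N$ with unit-modulus entries. User $i$ sends a row $x_{t,i}\in\mathbb C^{1\times\ell}$, and these rows form $X_t$. The PS receives
$$y_t=\theta_t^T\widetilde H_tX_t+z_t.$$
The entries of $\Delta_t,E_t,z_t$ are unobserved and i.i.d. $\mathcal{CN}(0,1)$, also across rounds. Put $a_{t,i}=\theta_t^Th_i$. Given $(\theta_t,X_t)$, the output is complex Gaussian with mean $\sum_ia_{t,i}x_{t,i}$ and covariance
$$\Sigma_t=\mathrm{Id}+\delta_s^2X_t^*H^*HX_t+\delta_p^2NX_t^*X_t. \tag{2}$$

Equation (1) is the per-hop error model of [12] with a unit-modulus estimate of the RIS–PS hop, omitting the product of the two errors. There are two further differences from [12]. Our estimate is a fixed, slow component of the channel, and an error realization lasts $\ell$ symbols rather than a whole model upload.

*2) Downlink.* At the start of round $t$, the PS broadcasts a symbol of modulus at most one through the same configuration $\theta_t$. The downlink channel has the form (1), with estimate $H^{\rm dl}$ and its own independent errors. Each user also suffers independent $\mathcal{CN}(0,1)$ noise. We compare this *noisy* downlink with *no* downlink, and with an *ideal* one that reveals all past outputs to every user.

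*3) Protocols.* Signals and configurations may be arbitrary functions of the information available to their senders. Shared randomness is allowed. An $n$-round protocol is *valid* if, for every input,

- $\sum_t\mathbb E\|x_{t,i}\|^2\le n\ell P$ for each user, and
- the expected number of wrong output coordinates is at most $d/4$.

Let $n_{\rm none}(d)$, $n_{\rm noisy}(d)$ and $n_{\rm ideal}(d)$ be the least lengths of valid protocols.

*4) Channel estimates.* Let $H_S$ consist of the columns indexed by $S$, and let $f_1,\dots,f_N$ be the Fourier vectors with unit-modulus entries. For a sufficiently large constant $K$, call $H$ *regular* if:

- **(R1)** $\big|\|H_Sv\|-\sqrt N\big|\le K\sqrt{|S|\Lambda}$ for every $S$ and every unit vector $v$.
- **(R2)** For each interval $S$ of at most $N/\Lambda^2$ users, some configuration $\theta$ has $|\theta^Th_i|\ge N/(4\sqrt{|S|})$ for all $i\in S$.
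- **(R3)** Each user has an index $j\le\Lambda^2$ with $|f_j^Th_i|\ge\sqrt N$.
- **(R4)** If $m\ge N^{3/2}$, then $HH^*\succeq(m/2)\mathrm{Id}$.

We assume that $H$ and $H^{\rm dl}$ are regular. Lemma 1 shows that Rayleigh estimates are regular with high probability. By (R1),
$$\|H\|^2\lesssim m+N,\qquad \tfrac N2\mathrm{Id}\preceq H_S^*H_S\preceq2N\,\mathrm{Id}\quad\text{if }|S|\le N/\Lambda^2. \tag{3}$$

## III. Joint Communication and Aggregation Design

Define
$$\tau_0=1+\min\{\delta m/\sqrt N,\ \delta^2m\},\qquad \tau=1+\min\{\delta m/\sqrt N,\ \delta^2m,\ N+\delta_p^2m\}.$$
We aggregate one coordinate with negligible error in $\lesssim\tau_0$ rounds without a downlink, and in $\lesssim\tau$ rounds with the noisy downlink. We use one uplink symbol per round, of modulus at most one.

### A. Downlink Transmission

To broadcast a bit, the PS repeats the corresponding sign $\lceil\Lambda^2\rceil$ times under each configuration $f_j$, $j\le\Lambda^2$. Each user averages its observations under the configuration given by (R3). Its gain is at least $\sqrt N$, and each observation has noise variance at most $1+2\delta_s^2N+\delta_p^2N\le N$. Thus one bit reaches all users in $O(\Lambda^4)$ rounds, with negligible error.

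### B. Uplink Transmission

Choose $q=O(\Lambda)$ with $2^q>m$. Each user adds an independent uniform mask, known to the PS, to its input modulo $2^q$. The sums of the $q$ binary digits of the masked values determine the desired sum. Such digitwise aggregation is also used in [18]. The digits are independent and uniform, so it suffices to add independent uniform signs $b_i$.

We split the users into groups. For a group $S$, choose a configuration $\theta$ and a gain $0<g\le\min_{i\in S}|\theta^Th_i|$, and set
$$x_i=gb_i/(\theta^Th_i)\quad(i\in S),\qquad x_i=0\quad(i\notin S). \tag{4}$$
Then $y/g$ equals $\sum_{i\in S}b_i$ plus Gaussian noise of variance $\nu(x)^2/g^2$, where
$$\nu(x)^2=1+\delta_s^2\|Hx\|^2+\delta_p^2N\|x\|^2.$$
Rounding has negligible error whenever this variance is $O(\Lambda^{-2})$.

*1) Focused groups.* Suppose $\delta\ge\Lambda/\sqrt N$. Use intervals of at most $k=\lfloor\sqrt N/(\delta\Lambda)\rfloor\le N/\Lambda^2$ users, with (R2) and $g=N/(4\sqrt k)$. By (3),
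$$\nu^2/g^2\le16k(1+3\delta^2Nk)/N^2=O(\Lambda^{-2}).$$
The cost is $\lceil m/k\rceil\lesssim1+\delta m/\sqrt N=\tau_0$.

*2) Wide groups.* Suppose $\delta<\Lambda/\sqrt N$. Divide the users into classes by their index in (R3). Split each class into groups of size at most $k=\min\{m,\lfloor(\delta\Lambda^2)^{-2}\rfloor\}$, and take $g=\sqrt N$.

The norm $\|Hx\|$ has mean at most $\sqrt{2Nk}$ and changes by at most $2\sqrt{2N}$ when one sign changes. By the bounded differences inequality, $\|Hx\|\le\Lambda\sqrt{Nk}$ except with negligible probability. Then $\nu^2/g^2\le1/N+2\delta^2\Lambda^2k=O(\Lambda^{-2})$. The cost is at most $\Lambda^2+m/k\lesssim1+\delta^2m\lesssim\tau_0$.

*3) Field cancellation.* It remains to achieve $N+\delta_p^2m$ using the downlink. We may assume $m\ge N^{3/2}$, since otherwise $\tau=\tau_0$. Split each class into groups of size at most $k=\min\{m,\lfloor N/(\delta_p\Lambda)^2\rfloor\}$. Put $H^+=H^*(HH^*)^{-1}$, and run Algorithm 1 for each group with the configuration $\theta$ of its class.

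> **Algorithm 1: Aggregation by field cancellation**
>
> 1. Form $x^0$ by (4) with $g=N^{-1/4}$, and set $v^0=0$. Write $x^r=x^0-H^+v^r$ and $u^r=Hx^r=u^0-v^r$.
> 2. For $r=0,\dots,R-1$:
>    - **Uplink.** All users send $x^r$ under each of $f_1,\dots,f_N$. The PS inverts the Fourier transform to estimate $u^r$.
>    - **Downlink.** The PS quantizes its estimate with error norm at most $0.1$ and broadcasts it. Everyone adds it to $v^r$ to obtain $v^{r+1}$.
> 3. The users send $x^R$ for $N$ rounds under $\theta$. The PS averages the outputs, adds $\theta^Tv^R$, divides by $g$, and rounds.

Let $\nu_r=\nu(x^r)\ge1$. Before quantization, the estimation error is $\mathcal{CN}(0,\nu_r^2\mathrm{Id}/N)$. Except with negligible probability, its norm is at most $1.1\nu_r$ and the broadcast succeeds. In that case $\|u^{r+1}\|^2\le1.44\nu_r^2$.

The decomposition $x^r=(\mathrm{Id}-H^+H)x^0+H^+u^r$ is orthogonal, and $|x_i^0|\le N^{-3/4}$. By (R4),
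$$\|x^r\|^2\le kN^{-3/2}+2\|u^r\|^2/m.$$
With $\zeta=1+\delta_p^2k/\sqrt N$, this gives $\nu_r^2\le\zeta+0.3\|u^r\|^2$. Induction yields
$$\|u^r\|^2\le2.88\zeta+2^{-r}\|u^0\|^2.$$
Both $\zeta$ and $\|u^0\|^2$ are $\lesssim m^2N^{-3/2}$. Hence some fixed $R=O(\Lambda)$ gives $\nu_R^2\le2\zeta$. Step 3 produces $\sum_{i\in S}b_i$ with Gaussian noise of variance at most $2\zeta/(Ng^2)=O(\Lambda^{-2})$, as required.

The same bounds give $\|v^r\|\lesssim mN^{-3/4}$, so
$$|(H^+v^r)_i|\le2\|h_i\|\|v^r\|/m\lesssim N^{-1/4}.$$
Thus all symbols have modulus at most one, and each broadcast needs $O(N\Lambda)$ bits. On failure events, the terminals clip to these limits. There are at most $\Lambda^2+m/k$ groups, each costing $\lesssim N$ rounds. The total is $\lesssim N+\delta_p^2m$.

### C. Phase Design

Apart from Fourier configurations, we need only those in (R2). We use the phase rule of [8].

**Lemma 1.** *A matrix with i.i.d. $\mathcal{CN}(0,1)$ entries is regular with probability $1-o(1)$.*

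*Proof.* For a standard Gaussian $p\times q$ matrix $Q$, with probability at least $1-2e^{-u^2}$, all unit vectors satisfy $|\|Qv\|-\sqrt p|\le C(\sqrt q+u)$. This is [19, Thm. 4.6.1], whose proof is the same over $\mathbb C$. Taking $u^2=(\kappa+2)|S|\Lambda$ and a union bound gives (R1). Applying it to $H^*$ with $u=\sqrt N$ gives (R4).

For (R2), let $\bar h=\sum_{i\in S}h_i$ and choose $\theta$ with $\theta^T\bar h=\|\bar h\|_1$. Since $h_i-\bar h/|S|$ is independent of $\bar h$, the gain $\theta^Th_i$ is $\|\bar h\|_1/|S|$ plus a centered Gaussian of variance at most $N$. The first term is at least $N/(2\sqrt{|S|})$ with probability $1-e^{-cN}$. The second exceeds $N/(4\sqrt{|S|})$ in modulus with probability at most $e^{-\Lambda^2/16}$. There are at most $m^3$ pairs $(S,i)$.

For (R3), the variables $f_j^Th_i/\sqrt N$ are independent, and each has modulus at least one with probability $1/e$. ∎

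## IV. Optimality and Convergence Analysis

**Theorem 1 (Round complexity).** *For regular channel estimates, uniformly in $d\ge1$,*
$$n_{\rm none}(d)\asymp d\,\tau_0,\qquad n_{\rm noisy}(d)\asymp n_{\rm ideal}(d)\asymp d\,\tau.$$

Section III proves the upper bounds. For the lower bounds, fix a valid protocol and take the $s_i$ independent and uniform. Reveal all protocol randomness, downlink errors and downlink noise to everyone. All information quantities below are conditioned on these variables. Then $\theta_t$ is a function of $y^{t-1}=(y_1,\dots,y_{t-1})$, and $x_{t,i}$ is a function of $(s_i,y^{t-1})$. Without a downlink, $x_{t,i}$ depends only on $s_i$.

Write $Y=y^n$, let $s_{-i}$ denote all inputs except $s_i$, and put $B=(NmP)^3$. The power constraint gives $\sum_t\mathbb E\|y_t\|^2\le nB/m$. Since $\Sigma_t\succeq\mathrm{Id}$, the Gaussian maximum entropy bound gives
$$I(s;Y)=O(n\Lambda). \tag{5}$$

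Our first lemma bounds the information about one user in terms of any guess of its signal. The guess may depend on future outputs through an auxiliary variable.

**Lemma 2 (Substitution).** *Let $A$ be any finite-valued random variable, jointly distributed with $(s,Y)$. Let $x'_t$ be a function of $(A,s_{-i},y^{t-1})$, and put $\rho_{t,i}=\|(x_{t,i}-x'_t)\Sigma_t^{-1/2}\|$. Then*
$$I(s_i;Y\mid s_{-i})\lesssim I(A;s,Y)+\frac nm+\sum_t\mathbb E\min\{1,(N+|a_{t,i}|^2)\rho_{t,i}^2\}.$$

*Proof.* Let $p_t$ be the density of $y_t$ given $(s,y^{t-1})$, and $\tilde p_t$ its density given also $A$. Let $p'_t$ be the channel's output density when row $i$ is replaced by $x'_t$. Set $q_t=(1-1/m)p'_t+p_0/m$, where $p_0$ is the $\mathcal{CN}(0,B\,\mathrm{Id})$ density, and let $\varphi_t=\log(p_t/q_t)$.

The density $q_t$ is determined by $(A,s_{-i},y^{t-1})$. Also, $\sum_t\mathbb ED(\tilde p_t\|p_t)=I(A;Y\mid s)$. Therefore
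$$I(s_i;Y\mid s_{-i})\le I(A;s)+\sum_t\mathbb ED(\tilde p_t\|q_t)=I(A;s,Y)+\sum_t\mathbb E\varphi_t(y_t).$$

Put $M=\log(mB^\ell)=O(\Lambda)$. Since $p_t\le\pi^{-\ell}$, we have $\varphi_t(y)\le\min\{\varphi_t(y),M\}+\|y\|^2/B$. The last term contributes at most $n/m$ in total. For all real $u$,
$$e^{\min\{u,M\}/M}-1+(e^{-u}-1)/M\le13(1-e^{-u/2})^2.$$
Indeed, on $|u|\le1$, $u\ge1$ and $u\le-1$, the left side is at most $2u^2$, $2$ and $e^{-u}$, respectively, and the right side is at least these values.

Substitute $u=\varphi_t$ and integrate against $p_t$, using $\int p_te^{-\varphi_t}=1$. The Donsker–Varadhan inequality then gives
$$\mathbb E_{\tilde p_t}\min\{\varphi_t,M\}\le M\,D(\tilde p_t\|p_t)+13M\,\mathrm{Hel}^2(p_t,q_t),$$
where $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2\le2$. By convexity, $\mathrm{Hel}^2(p_t,q_t)\le\mathrm{Hel}^2(p_t,p'_t)+2/m$.

Finally, write $\Sigma_t=Q^*Q$, where $Q$ stacks $\mathrm{Id}$, $\delta_sHX_t$ and $\delta_p\sqrt NX_t$. Whiten both $p_t$ and $p'_t$ by $\Sigma_t^{-1/2}$. Replacing row $i$ moves the whitened mean by $|a_{t,i}|\rho_{t,i}$. It moves the isometry $Q\Sigma_t^{-1/2}$ by at most $\sqrt N\rho_{t,i}$, because $\delta_s^2\|h_i\|^2+\delta_p^2N\le N$. If $\sqrt N\rho_{t,i}\le1/2$, the Gaussian divergence formula gives
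$$\mathrm{Hel}^2(p_t,p'_t)\le D(p'_t\|p_t)=O\big((N+|a_{t,i}|^2)\rho_{t,i}^2\big).$$
Together with $\mathrm{Hel}^2\le2$, this proves the lemma after summing over $t$. ∎

The second lemma says that informative signals can produce a small field only if they are dependent. For a random matrix $U$, let $\mathrm{TC}(U)$ be the divergence of its law from the product of the laws of its rows $U_i$.

**Lemma 3 (Cost of cancellation).** *Let $U$ be a finite-valued random complex matrix with $m$ rows and any number of columns. Put $I_i(\gamma)=I(U_i;\sqrt\gamma\,U_i+Z_i)$, with independent standard complex Gaussian noise $Z_i$. Then*
$$\sum_iI_i(1)\le\Big(1+\frac{4\|H\|^2}N\Big)\mathrm{TC}(U)+\frac{8\log B}N\,\mathbb E\|HU\|_F^2+\frac1B\sum_iI_i(B).$$

*Proof.* Let $\lambda=\|H\|^2$ and $\beta=N/(4\lambda)\le1/2$. Observe
$$V=\sqrt\gamma\,U+Z,\qquad V_0=\sqrt{\gamma/\lambda}\,HU+Z_0,$$
with independent standard noises. The statistic
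$$h_i^*\Big(\sqrt\lambda\,V_0-\sum_{j\ne i}h_jV_j\Big)$$
equals $\sqrt\gamma\,\|h_i\|^2U_i$ plus white Gaussian noise of variance at most $2\lambda\|h_i\|^2$, independent of $(U,Z_i)$. Combined with $V_i$, it gives an observation of $U_i$ at signal-to-noise ratio at least $(1+\beta)\gamma$.

The I-MMSE relation [15] states that the derivative of $I(X;\sqrt\gamma X+Z)$ in $\gamma$ is the minimum mean squared error in estimating $X$. Apply it to $X=(U,HU/\sqrt\lambda)$, estimate the second component by zero, and integrate:
$$I(U;V,V_0)\le\frac1{1+\beta}\sum_iI_i((1+\beta)\gamma)+\frac\gamma\lambda\mathbb E\|HU\|_F^2.$$
On the other hand, data processing gives
$$I(U;V,V_0)\ge I(U;V)=\sum_iI_i(\gamma)-\mathrm{TC}(V)\ge\sum_iI_i(\gamma)-\mathrm{TC}(U).$$
Thus $\Phi(\gamma)=\gamma^{-1}\sum_iI_i(\gamma)$ satisfies
$$\Phi(\gamma)-\Phi((1+\beta)\gamma)\le\mathrm{TC}(U)/\gamma+\mathbb E\|HU\|_F^2/\lambda.$$
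Sum over $\gamma=(1+\beta)^r<B$, $r\ge0$. There are at most $2\beta^{-1}\log B$ such values, and their reciprocals sum to at most $1+1/\beta$. Each $I_i$ is concave, so $\Phi$ is nonincreasing and the remaining term is at most $\Phi(B)$. ∎

*Proof of Theorem 1.* Let $J=\sum_iI(s_i;Y\mid s_{-i})$. The output and $s_{-i}$ determine $s_i$ with average bit error at most $1/4$. Fano's inequality gives $J\ge md/8$. By (5), $J\lesssim mn$, so $n\gtrsim d$. This settles $\delta=0$. For $\delta>0$, it suffices to prove
$$\frac Jn\lesssim\frac{\sqrt N}\delta+\frac1{\delta^2}+\begin{cases}0&\text{without a downlink},\\ \min\{m/N,\ \delta_p^{-2}\}&\text{with a downlink}.\end{cases} \tag{6}$$

*Step 1: Users in the beam.* Fix $t$ and let $S=\{i:|a_{t,i}|^2>N\Lambda^3\}$, which is determined by $y^{t-1}$. By (R1),
$$|S|N\Lambda^3\le\sum_{i\in S}|a_{t,i}|^2\le2N(N+K^2|S|\Lambda).$$
Hence $|S|\le N/\Lambda^2$, and (3) gives $\sum_{i\in S}|a_{t,i}|^2\le2N^2$.

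Let $X_S$ denote the corresponding rows of $X_t$. If $\delta=\delta_p$, guess them by $X'_S=0$. Otherwise use
$$X'_S=-(H_S^*H_S)^{-1}H_S^*H_{S^c}X_{S^c},$$
so that $H_S(X_S-X'_S)$ is the orthogonal projection of $HX_t$ onto the range of $H_S$. Both guesses are permitted in Lemma 2 for every $i\in S$. In either case, (2) and (3) give
$$\Sigma_t\succeq\tfrac12\delta^2N(X_S-X'_S)^*(X_S-X'_S).$$
Thus $\sum_{i\in S}\rho_{t,i}^2\le2\ell/(\delta^2N)$. Using $\min\{1,u^2\}\le u$ and Cauchy–Schwarz, these users contribute at most $\sqrt{8\ell N}/\delta$ per round to the sums in Lemma 2.

For $i\notin S$, use a guess $\hat x_{t,i}$ determined by $(A_i,y^{t-1})$, with $A_i$ to be chosen. These users have $|a_{t,i}|^2\lesssim N$. Summing Lemma 2 over users gives
$$J\lesssim\frac{n\sqrt N}\delta+\sum_iI(A_i;s,Y)+\mathcal D, \tag{7}$$
where
$$\mathcal D=\sum_{t,i}\mathbb E\min\{1,N\|(x_{t,i}-\hat x_{t,i})\Sigma_t^{-1/2}\|^2\}.$$

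*Step 2: Private errors.* Take $A_i$ constant and $\hat x_{t,i}=0$. By (2), $\mathcal D\le n\ell/\delta_p^2$. This proves (6) when $\delta=\delta_p$, and it proves the $\delta_p^{-2}$ branch in general. From now on, assume $\delta=\delta_s$.

*Step 3: Discretizing the covariance.* In the remaining steps, $\hat x_{t,i}$ is the signal user $i$ would send with input $A_i$ and history $y^{t-1}$. It will have the same law as $x_{t,i}$.

Obtain $W_t$ by rounding the real and imaginary parts of $\Sigma_t^{-1/2}$ to multiples of $1/B$. It takes values in a fixed set of $N^{O(1)}$ matrices of norm at most $2$, and $\|W_t-\Sigma_t^{-1/2}\|\le\ell/B$. The power constraint and (2) give
$$\mathcal D\le n+2\sum_{t,i}\mathbb E\min\{1,N\|(x_{t,i}-\hat x_{t,i})W_t\|^2\}, \tag{8}$$
$$\sum_t\mathbb E\|HX_tW_t\|_F^2\le n+2n\ell/\delta^2. \tag{9}$$

*Step 4: Shared errors with a downlink.* Let $\Pi=(Y,W_1,\dots,W_n)$. Independence of the inputs and (5) imply
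$$\sum_iI(s_i;\Pi)+\mathbb E\,\mathrm{TC}(s\mid\Pi)=I(s;\Pi)=O(n\Lambda). \tag{10}$$
Let $U_i$ concatenate the rows $\sqrt N x_{t,i}W_t$ over $t$. Let $V_i=U_i+Z_i$, with fresh standard Gaussian noise. Given $\Pi$, the row $U_i$ is a function of $s_i$, so $\mathrm{TC}(U\mid\Pi)\le\mathrm{TC}(s\mid\Pi)$.

Apply Lemma 3 conditionally on $\Pi$ and average. Its last term is at most $(m/B)n\ell\log(1+4BNP)\le n$. By (3), (9) and (10),
$$\sum_iI(U_i;V_i\mid\Pi)\lesssim n(m/N+\delta^{-2}). \tag{11}$$

Draw $A_i$ from the conditional law of $s_i$ given $(\Pi,V_i)$, using fresh randomness. Then $(A_i,\Pi,V_i)$ has the law of $(s_i,\Pi,V_i)$, as Step 3 requires. By data processing,
$$I(A_i;s,Y)\le I(A_i;\Pi,V_i)=I(s_i;\Pi)+I(U_i;V_i\mid\Pi).$$
Given $(\Pi,V_i)$, the variables $A_i$ and $s_i$ are i.i.d. Hence
$$\sum_tN\,\mathbb E\|(x_{t,i}-\hat x_{t,i})W_t\|^2=2\,\mathrm{mmse}(U_i\mid\Pi,V_i)\le2I(U_i;V_i\mid\Pi).$$
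The inequality follows from I-MMSE and monotonicity of the error. Inserting these bounds, (8), (10) and (11) into (7) proves the $m/N$ branch of (6).

*Step 5: Shared errors without a downlink.* Take the $A_i$ to be fresh independent copies of the $s_i$, so that $I(A_i;s,Y)=0$. Fix $t$ and a possible column $w$ of $W_t$, and put $\xi_i=\sqrt N(x_{t,i}-\hat x_{t,i})w$.

Condition on the unordered pairs $\{s_i,A_i\}$. The magnitudes $|\xi_i|$ are then fixed, and
$$\sqrt N\,HX_tw=v+\tfrac12\sum_ib_i\xi_i^0h_i,$$
where $v$ and $\xi_i^0$ are fixed, $|\xi_i^0|=|\xi_i|$, and the $b_i$ are independent uniform signs.

Consider a dyadic class $S=\{i:r\le|\xi_i|<2r\}$ with $|S|\ge\Lambda^3$, and condition on the signs outside it. The function $\phi=\sqrt N\|HX_tw\|$ is convex in the remaining signs, and $\mathbb E\phi^2\ge r^2|S|N/8$. Its Lipschitz constant $c_\phi$ satisfies
$$c_\phi^2\le r^2\|H_S\|^2\le2r^2(N+K^2|S|\Lambda)=O(\Lambda^{-3})\,\mathbb E\phi^2.$$
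Talagrand's inequality [20] states that such a function deviates from its median by more than $uc_\phi$ with probability at most $4e^{-u^2/16}$. In particular, the median is within $O(c_\phi)$ of $(\mathbb E\phi^2)^{1/2}$. Thus $\phi^2\ge\mathbb E\phi^2/4$ except with negligible probability, and then
$$\sum_{i\in S}|\xi_i|^2\le4r^2|S|\le128\|HX_tw\|^2.$$

There are at most $m$ nonempty classes and $N^{O(1)}$ choices of $w$. Only $O(\Lambda)$ classes meet $[1/B,B]$. So, except with negligible probability, simultaneously for all $w$,
$$\sum_i\min\{1,|\xi_i|^2\}\le O(\Lambda)\big(\Lambda^3+\|HX_tw\|^2\big)+B^{-2}\Big(m+\sum_i|\xi_i|^2\Big).$$
On the exceptional event the left side is at most $m$. Apply this to the columns of $W_t$, take expectations, and sum over $t$. The power constraint, (8) and (9) give $\mathcal D\lesssim n/\delta^2$. By (7), this completes the proof of (6). ∎

Theorem 1 has three main consequences.

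1. **A square-root law.** For constant $\delta_p>0$, we have $\tau\asymp1+m/\sqrt N$. The surface supports exact aggregation of about $\sqrt N$ users per round. Neither polynomially large power nor an ideal downlink improves this order.
2. **A polynomial gain from a noisy downlink.** For constant $\delta_s>0$, $\delta_p^2\le N/m$ and $m\ge N^{3/2}$, the downlink lowers the cost from $m/\sqrt N$ to $N$. For comparison, feedback at most doubles the sum capacity of the ordinary Gaussian multiple-access channel [21].
3. **More elements can hurt.** In the same regime, the optimal cost grows linearly with $N$, although a larger surface collects more power. Unit-modulus elements cannot be switched off, and each adds a field coordinate to cancel.

The theorem also gives the computation capacity, for which the block error must vanish as $d\to\infty$. Let all users apply one linear code of constant rate and relative distance over $\mathbb F_p$, where $m<p\le2m$ is prime, and aggregate the code symbols digit by digit. Symbols fail independently with negligible probability, so decoding recovers the whole sum. The capacity is therefore $\asymp1/\tau$ with a downlink and $\asymp1/\tau_0$ without one.

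We now return to learning.

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz, and $F\ge F_*$.

**Assumption 2.** Stochastic gradients are sampled independently, are unbiased, have variance at most $\sigma^2$, and have norm at most $G$ almost surely.

**Corollary 1.** *Over the noisy uplink and downlink, the following hold.*

*(a) Under Assumptions 1 and 2, for any $T\ge1$ and $0<\eta\le1/L$, a protocol with $\lesssim Td\tau\log^2(2dT)$ rounds outputs $\hat w$ with*
$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{2(F(w_0)-F_*)}{\eta T}+L\eta\sigma^2\sum_i\alpha_i^2+\frac{2G^2}T.$$

*(b) Let $\alpha_i=1/m$ and $F_i(w)=\psi(w)-\langle c_i,w\rangle$ with $\|c_i\|\le1$. Here $\psi$ is the Huber function whose gradient is the projection onto the ball of radius $2$. For $d\le N^\kappa$ and $N^{-2\kappa}\le\varepsilon\le1/(4m)$, the least number of rounds guaranteeing $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$ is $\asymp d\tau$, even with unlimited local computation.*

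*Proof.* (a) Each user rounds its weighted stochastic gradient without bias to a grid of mesh $G/\sqrt{mdT}$. This adds total variance at most $G^2/T$ and requires $O(\log(mdT))$ digits per coordinate. Aggregate the digits and broadcast the total. Repeat each operation $O(\log(mdT))$ times with majority voting, so that all $T$ iterations succeed with probability at least $1-1/T$.

On success, the iterates coincide with those of SGD with variance at most $\bar\sigma^2=\sigma^2\sum_i\alpha_i^2+G^2/T$. A uniformly chosen SGD iterate has expected squared gradient at most $2(F(w_0)-F_*)/(\eta T)+L\eta\bar\sigma^2$ [22]. Failure adds at most $G^2/T$.

(b) For the upper bound, aggregate $O(\Lambda)$ digits of each coordinate of the $c_i$ and output the resulting mean. Gradients have norm at most $3$, so failures contribute $o(\varepsilon^2)$. For the lower bound, take $c_i=s_i/\sqrt d$. Then
$$m\sqrt d\,\nabla\psi(\hat w)-\sum_is_i=m\sqrt d\,\nabla F(\hat w)$$
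has expected squared norm at most $d/16$. Rounding gives a valid aggregation protocol, and Theorem 1 applies. ∎

The bound in (a) has no channel noise or CSI error term, since these impairments affect only the cost of an iteration. Part (b) shows that a cost of $d\tau$ is unavoidable even for a simple convex problem. We do not claim that the product $Td\tau$ is optimal for non-convex learning.

## V. Numerical Illustration

The table evaluates Theorem 1 for $\delta_s=1/2$ and $N=m^\mu$. An entry $e$ means that the optimal cost per coordinate is $m^e$, up to logarithmic factors.

| $\mu$ | 1/6 | 1/3 | 1/2 | 2/3 | 1 | 2 |
|---|---|---|---|---|---|---|
| No downlink, or $\delta_p=1/2$ | 11/12 | 5/6 | 3/4 | 2/3 | 1/2 | 0 |
| Noisy downlink, $\delta_p=m^{-1/4}$ | 1/2 | 1/2 | 1/2 | 2/3 | 1/2 | 0 |
| Noisy downlink, $\delta_p=0$ | 1/6 | 1/3 | 1/2 | 2/3 | 1/2 | 0 |

In the last two rows, the worst surface size is about $m^{2/3}$. Field cancellation is optimal below this size, and focused groups are optimal above it. The logarithmic factors have not been optimized, so these exponents do not predict the performance of small surfaces.

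## VI. Conclusion

We have determined, up to logarithmic factors, the round complexity of exact RIS-assisted aggregation under imperfect CSI. Private errors limit what any protocol can do. Shared errors can be suppressed through a noisy downlink, at a cost proportional to the number of elements, and no protocol improves on the better of this method and grouping. The optimal dependence on a growing coherence length, and the optimal cost at accuracies much coarser than $1/m$, are not settled here.
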